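# Unidentifiability of Nonsmooth Systems via Waist Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** A negative counterpart of the lexicographic sensitivity rank condition (L-SERC) test is established for ODE systems with lexicographically smooth right-hand sides, a bounded input and a finite horizon. The test tolerates noise and is global on a box of $n$ parameters, scaled to the unit cube. Suppose that the geometric mean of the $k$ largest singular values of the L-SERC matrix is at most $\delta$ almost everywhere. Then some data set is matched within $\delta$ by a connected set of parameter vectors on which each of $n-k+1$ parameters covers its whole range. A second inequality needs only an average bound. At a noise level larger by a polynomial factor, it gives a connected set with an explicit lower bound on an $(n-k+1)$-dimensional coordinate projection. Neither inequality involves a Lipschitz constant or the number of outputs. Consequences include a necessary and sufficient condition for rank deficiency on an open set, a test at a prescribed parameter under a sign condition, and a randomized algorithm. An explicit system shows that the $k$th singular value cannot replace the geometric mean.

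**Index Terms.** Identifiability; Lexicographic Derivatives; Nonsmooth Systems; Profile Likelihood; Waist Inequality.

## I. Introduction

An identifiability analysis is often most useful when its answer is negative, since the modeler then learns that the experiment or the model must change. We study negative answers for the system

$$
\dot x(t)=f(x(t),u(t),\theta),\qquad x(t_0)=f_0(\theta),\qquad y(t)=h(x(t),u(t),\theta), \tag{1}
$$

with state $x$, input $u$, output $y$, and parameters $\theta$ in an open set $\Theta\subseteq\mathbb R^n$. The functions $f,f_0,h$ may be nonsmooth. Observability is the case $f_0(\theta)=\theta$.

Stechlinski, Eisa and Abdelfattah [1] introduced the L-SERC matrix for such systems and proposed its full rank as a test for partial identifiability. They left open a negative test, which would certify that parameters cannot be identified, and noted that this is difficult even for smooth systems. In practice, unidentifiability is inferred from a gap in the singular values of the sensitivity matrix at a few parameter values [2], [3].

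For smooth systems this inference rests on the constant rank theorem [4], [5], which leaves two difficulties. First, that theorem needs an exactly singular matrix, whereas computation shows only that singular values are small. Profile likelihoods [6] are often preferred because local sensitivities can mislead [7]. The widths of the set of model outputs have been observed to follow the local singular values [8], and refined estimates are available near a given fit [9]. We know of no general theorem that turns small singular values into several flat profiles for one data set.

Second, the constant rank theorem fails for nonsmooth maps. The null space jumps between modes, and low rank need not permit a reduction of the model. There is a $C^1$ map of rank at most one from a cube onto a square [10]. There is also a homotopically nontrivial $C^1$ map $S^5\to S^4$ of rank at most three [11], which therefore factors through no three-dimensional polyhedron.

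This paper addresses both difficulties. Let $\sigma_1\ge\dots\ge\sigma_n$ be the singular values of the L-SERC matrix. We show that the relevant quantity is $(\sigma_1\cdots\sigma_k)^{1/k}$, by proving two inequalities for arbitrary Lipschitz maps from a cube to a Hilbert space.

* Theorem II.2 finds one point through which each of $n-k+1$ parameters can be swept across its range while the output travels no farther than the supremum of this quantity. The constant is sharp. The case $k=n$ is the cube inequality of Besicovitch [12], [13].
* Theorem II.4 finds a connected approximate level set of codimension $k-1$ and definite size. This is a waist inequality in the sense of [14], [15], with nonsharp constants. The usual assumption that the target has dimension $k-1$ is replaced by a bound on $\int\sigma_1\cdots\sigma_k$.

In both theorems the data set is shown to exist, and in general it cannot be prescribed.

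Section II presents the inequalities. Section III derives the negative L-SERC tests, including one at a prescribed parameter. Section IV gives a sampling algorithm. Section V exhibits a system whose L-SERC matrix is singular to sixteen digits at every point and in every direction, although all its parameters are recoverable from noisy data. Section VI concludes.

## II. Waist Inequalities for Nonsmooth Functions

Let $Q=[0,1]^n$, let $\mathcal H$ be a separable real Hilbert space, and let $Y:Q\to\mathcal H$ be Lipschitz. By Rademacher's theorem, which holds for Hilbert targets, the derivative $JY$ exists almost everywhere (a.e.). Denote its singular values by $\sigma_1\ge\dots\ge\sigma_n\ge0$, and put

$$
\Pi_k=\sigma_1\cdots\sigma_k,\qquad \Delta_k=\Pi_k^{1/k}.
$$

Then $\Delta_1\ge\dots\ge\Delta_n$, and $\Pi_k$ is the norm of the $k$th exterior power of $JY$.

For $J\subseteq\{1,\dots,n\}$ and $v\in Q$, call

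$$
E_J(v)=\{\theta\in Q:\theta_l=v_l\text{ for }l\notin J\}
$$

a *flat*. The restriction of $Y$ to a flat is differentiable a.e. on it. Put $\Pi^J=\|\bigwedge_{j\in J}\partial_jY\|$, so that $\Pi^J\le\Pi_{|J|}$ a.e. on $Q$. We use the area formula, and Stokes' theorem for pullbacks of smooth forms by Lipschitz maps on polyhedral chains [16].

The *consistent set* $C_\delta(\theta)$ is the connected component containing $\theta$ of

$$
\{\theta'\in Q:\|Y(\theta')-Y(\theta)\|\le\delta\}.
$$

The *output distance* $\ell(\theta,\theta')$ is the infimum of the length of $Y\circ\gamma$ over polygonal paths $\gamma$ in $Q$ from $\theta$ to $\theta'$. It is a pseudometric, and

$$
\|Y(\theta)-Y(\theta')\|\le\ell(\theta,\theta')\le\operatorname{Lip}(Y)\,|\theta-\theta'|.
$$

A *continuum* is a compact connected set.

**Lemma II.1.**

(a) *If $\ell(\theta,\theta')\le\delta$, then $\theta'\in C_\delta(\theta)$.*

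(b) *Let $\varphi:Q\to\mathbb R$ be $1$-Lipschitz for $\ell$. At a.e. point of any flat, $|\partial_v\varphi|\le\|\partial_vY\|$ for all tangent vectors $v$. In particular, a.e. on $Q$ we have $\nabla\varphi=(JY)^*\xi$ for some $\xi\in\mathcal H$ with $\|\xi\|\le1$.*

**Proof.** (a) For each $\eta>0$, a path of output length less than $\delta+\eta$ shows that $\theta'\in C_{\delta+\eta}(\theta)$. These continua are nested. Their intersection is therefore connected and lies in $C_\delta(\theta)$.

(b) Fix a tangent vector $v$. On each line parallel to $v$,

$$
|\varphi(\theta+tv)-\varphi(\theta)|\le\int_0^t\|\partial_vY(\theta+sv)\|\,ds .
$$

Lebesgue differentiation and Fubini's theorem give the inequality a.e. on the flat. Apply this to a countable dense set of $v$, and extend to all $v$ at points where both restrictions are differentiable. The last assertion follows from the Riesz representation theorem. ∎

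Let $F_i^0$ and $F_i^1$ be the facets $\{\theta_i=0\}$ and $\{\theta_i=1\}$. The cost of sweeping the $i$th parameter through $\theta$ is

$$
w_i(\theta)=\ell(\theta,F_i^0)+\ell(\theta,F_i^1).
$$

For $1\le k\le n$, define

$$
\delta_k=\inf\Big\{\rho>0:\ \int_Q\max_{k\le j\le n}\frac{\Pi_j}{\rho^{\,j}}\,d\theta<1\Big\}. \tag{2}
$$

Since $\Pi_j\le\Delta_k^{\,j}$ for $j\ge k$,

$$
\delta_k\le\operatorname*{ess\,sup}_Q\Delta_k,\qquad\text{and}\qquad \delta_n=\Big(\int_Q\Pi_n\Big)^{1/n}. \tag{3}
$$

**Theorem II.2.** *Let $Y:Q\to\mathcal H$ be Lipschitz and $1\le k\le n$. There is a point $\theta^\circ\in Q$ such that $w_i(\theta^\circ)\le\delta_k$ for at least $n-k+1$ indices $i$.*

**Proof.** The $w_i$ are continuous and $Q$ is compact, so it suffices to prove the statement with any $\rho>\delta_k$ in place of $\delta_k$. Suppose instead that at every point at least $k$ of the $w_i$ exceed $\rho$. Define

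$$
a_i=\frac{\ell(\cdot,F_i^0)}{\rho},\qquad b_i=1-\frac{\ell(\cdot,F_i^1)}{\rho},\qquad
g_i=\min\big\{1,\max\{a_i,\min\{\theta_i,b_i\}\}\big\}.
$$

The map $g=(g_1,\dots,g_n):Q\to Q$ is Lipschitz, with $g_i=0$ on $F_i^0$ and $g_i=1$ on $F_i^1$. The straight-line homotopy from $g$ to the identity preserves every facet. Hence $g$ has degree one and is onto, and the area formula gives

$$
\int_Q|\det Jg|\ge1 .
$$

At a point $\theta$, let $J$ be the set of indices for which $a_i<\theta_i<b_i$ fails. Since $a_i-b_i=w_i/\rho-1$, we have $|J|\ge k$. For $i\notin J$, we have $g_i=\theta_i$ near the point. Thus $\det Jg$ equals its principal minor on $J$.

For $i\in J$, the value of $g_i$ is one of $1,a_i,b_i$. Two Lipschitz functions have equal gradients a.e. on the set where they agree. By Lemma II.1(b), at a.e. $\theta$ we therefore have

$$
\nabla g_i=\rho^{-1}(JY)^*\xi_i,\qquad \|\xi_i\|\le1\qquad(i\in J).
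$$

Consequently,

$$
|\det Jg|=\rho^{-|J|}\Big|\Big\langle\bigwedge_{i\in J}\xi_i,\bigwedge_{i\in J}\partial_iY\Big\rangle\Big|
\le\max_{j\ge k}\frac{\Pi_j}{\rho^{\,j}} .
$$

The right side has integral less than one, a contradiction. ∎

Equality holds for $Y(\theta)=\lambda(\theta_1,\dots,\theta_k)$ with $\lambda>0$, where $w_1=\dots=w_k=\delta_k=\lambda$. There is also an exact converse for every map.

The definitions of $\ell$ and $w_i$ make sense on any rectangular box $P$, of any orientation. Let $W_k(P)$ be the minimum over $P$ of the $k$th largest of the $w_i$. Let $|P|_k$ be the product of the $k$ longest side lengths of $P$.

**Corollary II.3.** *If $Y$ is locally Lipschitz on an open set $\Theta$, then*

$$
\operatorname*{ess\,sup}_\Theta\Pi_k=\sup_{P\subset\Theta}\frac{W_k(P)^k}{|P|_k}.
$$

**Proof.** Write $P=\theta_0+AQ$, where $A$ has orthogonal columns. Then $\Pi_k(JY\,A)\le\Pi_k(JY)\,|P|_k$. Theorem II.2 and (3) give the inequality "$\ge$".

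Conversely, let $Y$ be differentiable at $\theta_0$ with $\Pi_k(\theta_0)>0$. Take a box $P_t$ with a vertex at $\theta_0$ and edges along the right singular vectors of $JY(\theta_0)$. Give the $i$th edge length $t/\sigma_i$ for $i\le k$ and $t/\sigma_1$ for $i>k$. Then $|P_t|_k=t^k/\Pi_k(\theta_0)$. For $i\le k$, the images of the $i$th pair of facets are at distance at least $t-o(t)$. Hence $W_k(P_t)\ge t-o(t)$. Let $t\to0$. ∎

A curve can cross the cube in many coordinates at once, so Theorem II.2 does not show that parameters are undetermined jointly. The next theorem does. Let $\operatorname{pr}_I$ be the projection onto the coordinates in $I$, and put

$$
A_{n,k}=175\,nk^2\ln(32k),\qquad c_{n,k}=(16k)^{-n-1}.
$$

**Theorem II.4.** *Let $Y:Q\to\mathcal H$ be Lipschitz, let $1\le k\le n$, and put*

$$
\delta=A_{n,k}\Big(\int_Q\Pi_k\Big)^{1/k}.
$$

*There are $\theta^\circ\in Q$ and a set $I$ of $n-k+1$ indices such that $\operatorname{pr}_IC_\delta(\theta^\circ)$ has $(n-k+1)$-dimensional measure at least $c_{n,k}$.*

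**Proof.** The proof is given in the Appendix. ∎

**Remark II.5.** The closest earlier results are of two kinds.

* Besicovitch's inequality on $k$-dimensional flats gives $\prod_{i\in J}\ell(F_i^0,F_i^1)\le\int_Q\Pi_k$ for $|J|=k$. Kinneberg [17] and David and Schul [18, Theorem C] prove versions for Hausdorff content and mapping content. Such inequalities bring $n-k+1$ pairs of facets close together, but at unrelated output values. Theorem II.2 places all the sweeps at one point with no loss in the constant. Its proof adds a truncation against the coordinate functions to the classical argument with distances to facets.
* Waist and covering theorems [14], [15], [19] assume a low-dimensional target or a cover of low multiplicity. For $k=2$, maps of small mapping content are close to maps that factor through a tree [18, Theorem A]. That estimate depends on the Lipschitz constant and is proved by compactness. For larger $k$, factorization can fail [11]. Theorem II.4 uses no factorization.

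## III. Negative Sensitivity Rank Condition for Identifiability and Observability

We now return to (1). A locally Lipschitz map $Y$ is *lexicographically smooth* (L-smooth) if it has iterated directional derivatives of all orders [20]. For $d\in\mathbb R^n$, form

$$
Y^{(0)}=Y'(\theta;\cdot),\qquad Y^{(1)}=[Y^{(0)}]'(d;\cdot),\qquad Y^{(j+1)}=[Y^{(j)}]'(e_j;\cdot)\quad(1\le j\le n). \tag{4}
$$

The last map is linear. It is the L-derivative in the directions $[d\ \ I_n]$, and we denote it by $\Upsilon_d(\theta)$. It satisfies [1], [20]

$$
\Upsilon_d(\theta)e_j=Y^{(j)}(e_j),\qquad \Upsilon_d(\theta)d=Y'(\theta;d). \tag{5}
$$

**Assumption III.1.** The functions $f,f_0,h$ are L-smooth on their open domains. The input is fixed and measurable, with values in a compact subset of its domain. For each $\theta\in\Theta$, the solution of (1) exists on $[t_0,t_f]$.

Under this assumption, $y(t;\cdot)$ is locally Lipschitz uniformly in $t$, by Gronwall's inequality. It is L-smooth, and its L-derivative is obtained from the nonsmooth forward sensitivity system [21, Theorem 4.2], [1].

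The *data map* $Y$ is either the vector of outputs at finitely many sample times or the whole record $y(\cdot;\theta)\in L^2([t_0,t_f])$. In the first case $\Upsilon_d$ is the L-SERC matrix of [1]. In the second, dominated convergence shows that the limits in (4) exist in $L^2$ and can be computed at each time. In both cases,

$$
\Upsilon_d(\theta)=JY(\theta)\quad\text{for all }d,\ \text{at a.e. }\theta, \tag{6}
$$

because $Y^{(0)}$ is already linear at a point of differentiability. Thus the quantities in Section II can be computed with any probing direction.

Rescale the parameters so that the box of plausible values is $Q\subset\Theta$.

**Definition III.2.** Parameter $i$ is *undetermined at $\theta^\circ$ at noise level $\delta$* if $\theta_i$ takes every value in $[0,1]$ on $C_\delta(\theta^\circ)$.

Every point of $C_\delta(\theta^\circ)$ can produce the data $Y(\theta^\circ)$ with noise of norm at most $\delta$. Given these data, any estimate of an undetermined parameter is wrong by at least half its range for one of those points. For sampled data with independent Gaussian noise of variance $\varsigma^2$, its profile log-likelihood is everywhere within $\delta^2/(2\varsigma^2)$ of the maximum.

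**Theorem III.3 (test with noise).** *Let Assumption III.1 hold, let $1\le k\le n$, and compute singular values from $\Upsilon_d$ for any $d$.*

(a) *There is $\theta^\circ\in Q$ at which at least $n-k+1$ parameters are undetermined at noise level $\delta_k$. In particular, this holds at level $\delta$ if $\sigma_1\cdots\sigma_k\le\delta^k$ a.e. on $Q$.*

(b) *If $\int_Q\sigma_1\cdots\sigma_k\le(\delta/A_{n,k})^k$, then some $C_\delta(\theta^\circ)$ has a projection of measure at least $c_{n,k}$ onto some $n-k+1$ parameters.*

**Proof.** By (6), part (b) is Theorem II.4. For (a), take $\theta^\circ$ from Theorem II.2. If $w_i(\theta^\circ)\le\delta_k$, then compactness and Lemma II.1(a) show that $C_{\delta_k}(\theta^\circ)$ meets both $F_i^0$ and $F_i^1$. Since this set is connected, $\theta_i$ takes all intermediate values on it. The last assertion follows from (3). ∎

Without noise, the test becomes an equivalence.

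**Theorem III.4 (test without noise).** *Let Assumption III.1 hold and $0\le r<n$. The following are equivalent.*

(a) *$\operatorname{rank}\Upsilon_d(\theta)\le r$ for every $\theta\in\Theta$ and every $d$.*

(b) *For a.e. $\theta\in\Theta$, $\operatorname{rank}\Upsilon_d(\theta)\le r$ for some $d$.*

(c) *Every closed axis-parallel cube in $\Theta$, of any side $t>0$, contains a continuum on which $Y$ is constant and whose projection onto some $n-r$ coordinates has measure at least $c_{n,r+1}t^{n-r}$.*

*When these hold, the parameters are not locally identifiable from $Y$ at any point of $\Theta$.*

**Proof.** Clearly (a) implies (b). Under (b), $\Pi_{r+1}=0$ a.e. by (6), and Theorem II.4 gives (c).

Property (c) is preserved by translations and dilations of the domain and target. It also passes to locally uniform limits. Indeed, the continua in a fixed cube subconverge in the Hausdorff metric to a continuum on which the limit map is constant. We may fix the set of coordinates along a subsequence, and Lebesgue measure is upper semicontinuous under Hausdorff convergence.

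Each map in (4) is a locally uniform limit of rescalings of the preceding map, beginning with $Y$. Hence (c) holds on $\mathbb R^n$ for the linear map $\Upsilon_d(\theta)$. Its kernel must then have dimension at least $n-r$, which is (a).

Finally, (c) shows that $Y$ is injective on no open set. ∎

A sign condition forces the indistinguishable set to pass through a given reference point, which may be a point of nonsmoothness. Write $\theta=(\alpha,\beta)\in\mathbb R^r\times\mathbb R^{n-r}$, with $1\le r<n$.

**Theorem III.5 (test at a reference point).** *Let Assumption III.1 hold, and let $\operatorname{rank}\Upsilon_d\le r$ a.e. near $\theta^*=(\alpha^*,\beta^*)$. Suppose there is a bounded linear map $\Lambda:\mathcal H\to\mathbb R^r$ such that, for every nonzero $d\in\mathbb R^r\times\{0\}$, the first $r$ columns of $\Lambda\Upsilon_d(\theta^*)$ have positive determinant. Then every neighborhood of $\theta^*$ contains a continuum through $\theta^*$ on which $Y$ is constant and whose $\beta$-projection is a neighborhood of $\beta^*$.*

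**Proof.** Put $G=\Lambda(Y-Y(\theta^*))$ and $F(v)=G'(\theta^*;(v,0))$. By (5), $F(v)\ne0$ for $v\ne0$. Wherever $F$ is differentiable, (4) and (5) show that $JF(v)$ consists of the first $r$ columns of $\Lambda\Upsilon_{(v,0)}(\theta^*)$. So $\det JF>0$ a.e., and the positively homogeneous map $F$ has positive degree at $0$.

We have $G(\alpha,\beta^*)=F(\alpha-\alpha^*)+o(|\alpha-\alpha^*|)$. On every sufficiently small cube $A$ centered at $\alpha^*$, the map $G(\cdot,\beta^*)$ therefore vanishes only at $\alpha^*$ and has positive degree. Choose a small cube $B$ centered at $\beta^*$ such that $G\ne0$ on $\partial A\times B$. Define $\ell$ on $A\times B$.

Fix $\eta>0$, and let $\varphi$ be the function $2-\ell(\cdot,\theta^*)/\eta$, truncated to $[0,1]$. Take a smooth $r$-form $\omega$ on $\mathbb R^r$ of integral one, supported in a ball about $0$. Make the ball so small that it misses $G(\partial A\times B)$, and that $\varphi(\alpha,\beta^*)=1$ whenever $G(\alpha,\beta^*)$ lies in it. Set

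$$
N(\beta)=\int_{A\times\{\beta\}}\varphi\,G^*\omega .
$$

Then $N(\beta^*)$ is the degree, so it is positive. Stokes' theorem gives

$$
N(\beta')-N(\beta)=\pm\int_{A\times[\beta,\beta']}d\varphi\wedge G^*\omega .
$$

The integrand is bounded, so $N$ is continuous. By Lemma II.1(b), the gradients of $\varphi,G_1,\dots,G_r$ lie a.e. in the range of $(JY)^*$, which has dimension at most $r$. Thus the integrand vanishes a.e. on $A\times B$. By Fubini's theorem, $N(\beta)=N(\beta')$ for a.e. pair, and so $N$ is constant.

Each slice $A\times\{\beta\}$ therefore contains a point at output distance less than $2\eta$ from $\theta^*$. Letting $\eta\to0$, each slice contains a point at output distance zero. By Lemma II.1(a), the set $C_0(\theta^*)$ in $A\times B$ projects onto $B$. ∎

**Remark III.6.**

* If $Y$ is differentiable at $\theta^*$ with rank $r$, the sign condition holds after reordering the parameters. The implicit function theorems of [22], [23] instead describe a Lipschitz map on subsets of positive measure.
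* The sign condition cannot be omitted. For $Y=|\theta_1|+|\theta_2|$, every $\Upsilon_d(\theta)$ has rank one, yet the origin is distinguished from all other points. This example also shows why $\theta^\circ$ cannot be prescribed in Theorem III.3.
* The size bound in Theorem III.4(c) cannot be omitted. There are everywhere differentiable, nowhere monotone Lipschitz functions [24]. They are L-smooth and injective on no interval, but their derivatives do not vanish a.e.

## IV. Building a Negative L-SERC Algorithm

Rank deficiency at finitely many points does not imply rank deficiency a.e., which is the problem of isolated singularities discussed in [1], [3]. Theorem III.3(b) needs only an average, and an average can be estimated. Suppose that a Lipschitz constant $L>0$ for $Y$ on $Q$ is known.

**Algorithm 1.** *Inputs:* $k$, a noise level $\delta>0$, an error probability $\eta\in(0,1)$, and any direction $d$.

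1. Set $t=\delta/A_{n,k}$ and $M=\lceil12(L/t)^k\ln(1/\eta)\rceil$.
2. Draw $M$ independent uniform points of $Q$.
3. At each point, solve (1) with its sensitivity system and compute $\sigma_1\cdots\sigma_k$ from $\Upsilon_d$.
4. If the sample mean is at most $t^k/2$, report the conclusion of Theorem III.3(b). Otherwise report that the test is inconclusive.

**Proposition IV.1.** *Under Assumption III.1, Algorithm 1 reports a false conclusion with probability at most $\eta$. If $\int_Q\Pi_k\le t^k/4$, it is inconclusive with probability at most $\eta$.*

**Proof.** By (6), the sampled products almost surely lie in $[0,L^k]$, and they have mean $\mu=\int_Q\Pi_k$. The conclusion can be false only if $\mu>t^k$. In that case the lower Chernoff bound shows that it is reported with probability at most $\exp(-M\mu/(8L^k))\le\eta$. If $\mu\le t^k/4$, the upper Chernoff bound shows that the sample mean exceeds $t^k/2$ with probability at most $\exp(-Mt^k/(12L^k))\le\eta$. ∎

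**Remark IV.2.** For fixed $k$ and $\eta$, the number of solves is polynomial in $n$ and $L/\delta$, although the constant is large. No exact rank decision is needed. If $\Upsilon_d$ is computed with error at most $e$ in operator norm, adding $e$ to each computed singular value preserves the first guarantee.

## V. Application: Threshold Cascades and Censored Sensors

For a linear data map, the noise level that defeats the $k$th direction is governed by $\sigma_k$. We show that this fails for (1), even when $\sigma_k$ is small at every point and in every direction.

Let $0<\lambda<1$ and $\epsilon=2^{-p}$. Define $\psi_0(s)=s$ and $\psi_j(s)=|\psi_{j-1}(s)-2^{-j}|$. Then $\psi_p$ is piecewise linear with slopes $\pm1$ and maps $[0,1]$ into $[0,\epsilon]$. Consider

$$
\dot x_1=\lambda\theta_1,\qquad \dot x_i=\lambda\theta_i+\psi_p(\theta_{i-1})\quad(2\le i\le k),\qquad x(0)=0,\qquad y=x, \tag{7}
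$$

sampled at $t=1$, with $2\le k\le n$.

For every $\theta$ and $d$, the first $k$ columns of $\Upsilon_d(\theta)$ form a bidiagonal matrix with diagonal $\lambda$ and subdiagonal entries $\pm1$. The other columns vanish. The subdiagonal part alone has singular values $1,\dots,1,0$. Weyl's perturbation inequality and the determinant therefore give

$$
1-\lambda\le\sigma_{k-1}\le\sigma_1\le1+\lambda,\qquad \Pi_k=\lambda^k,\qquad \sigma_k\le\frac{\lambda^k}{(1-\lambda)^{k-1}} .
$$

On the other hand, suppose that the data $z$ satisfy $\|z-Y(\theta)\|\le\delta$ with $\theta\in Q$. Then

$$
|z_i/\lambda-\theta_i|\le(\delta+\epsilon)/\lambda\qquad(1\le i\le k).
$$

Similarly, none of the first $k$ parameters is undetermined at any point when $2\delta+\epsilon<\lambda$. Theorem III.3(a) shows that one of them is undetermined somewhere at level $\delta_k=\lambda$. As $\epsilon\to0$, the test thus locates the true threshold within a factor of two.

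For example, take $n=k=8$, $\lambda=10^{-2}$ and $p=14$. Every L-SERC matrix has

$$
\sigma_7\ge0.99,\qquad \sigma_8\le1.1\times10^{-16}.
$$

The gap criterion declares the model unidentifiable, and no further probing changes the verdict. Yet every parameter is recovered to within $2\%$ of its range from data with noise $10^{-4}$. The mechanism is the fine lamination used in convex integration [25].

The averaged form of the test is suited to censored measurements. In the Stommel-box climate model of [1], the sampled output is $\max(T,T_{\min})$. Let $p_k$ be the fraction of $Q$ on which at least $k$ sampled temperatures exceed $T_{\min}$. A row of $JY$ vanishes a.e. on the set where its sample is censored, so

$$
\int_Q\Pi_k\le p_kL^k .
$$

Hence some parameter is undetermined at some point at noise level $Lp_n^{1/n}$, and Theorem III.3(b) applies at level $A_{n,k}Lp_k^{1/k}$. The set of informative samples may vary arbitrarily with $\theta$.

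## VI. Concluding Remarks

Under Assumption III.1, Theorems III.3–III.5 supply the negative L-SERC test requested in [1]. They also hold, with $JY$ in place of $\Upsilon_d$, for smooth systems, where the conclusions with noise for $1<k<n$ appear to be new as well. The computable quantity that certifies global unidentifiability is the product of the leading singular values. Corollary II.3 identifies its essential supremum exactly with a derivative-free measure of unidentifiability.

The constants in Theorem II.4 are not optimized, and their best values remain open. It would also be useful to find structural conditions on (1) under which large consistent sets occur for most data sets.

## Appendix: Proof of Theorem II.4

We suppose that every point has large output distance from most flats of dimension $k-1$. We then fill cycles using only distant flats, with fillings that depend smoothly on the distances. Applying Stokes' theorem $k$ times gives a lower bound on $\int\Pi_k$. Filling by random cones comes from Gromov's proof of the overlap theorem [26], and the descent follows the Čech–de Rham argument [27]. The additional ingredient is the filling operator of Step 3, whose derivative is bounded independently of the target.

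Put

$$
m=n-k+1,\qquad \varepsilon=\frac1{8k},\qquad \mathcal V=\binom nk\int_Q\Pi_k .
$$

### Step 1: A grid and its chains

Fix an integer $M\ge1$. For $\tau\in(0,1)^n$, let

$$
V=\{(i+\tau)/M:i\in\{0,\dots,M-1\}^n\}.
$$

The symbol $\mathbb E$ denotes an average over independent uniform elements of $V$. By Fubini's theorem, we can choose $\tau$ so that

$$
\sum_{|J|=k}\mathbb E_v\int_{E_J(v)}\Pi^J\le\mathcal V . \tag{8}
$$

Let $\mathcal C_q$ be the real vector space with basis the tuples $s=(s_1,\dots,s_q)\in V^q$. The space $\mathcal C_0$ is spanned by the empty tuple $\emptyset$. Put

$$
\partial s=\sum_i(-1)^{i-1}s^{(i)},
$$

where $s^{(i)}$ omits $s_i$, and let $\partial\emptyset=0$. Then $\partial^2=0$ and

$$
\partial(a,s)=s-(a,\partial s). \tag{9}
$$

We realize tuples as chains of oriented boxes, regarded as currents. Let $B=B_1\times\dots\times B_n$, where each factor is a point or an oriented interval. For $a\in Q$, set

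$$
H_aB=\sum_{l:\ B_1,\dots,B_l\text{ are points}}\{a_1\}\times\dots\times\{a_{l-1}\}\times[a_l,B_l]\times B_{l+1}\times\dots\times B_n .
$$

This is the tensor product of the contractions of the $n$ intervals. Thus $\partial H_a+H_a\partial$ is the identity on chains of positive dimension, and $\partial H_av=v-a$ for a point $v$.

Define $\Gamma(v)=v$ and $\Gamma(a,s)=H_a\Gamma(s)$, and extend linearly. Induction using (9) gives $\partial\Gamma(s)=\Gamma(\partial s)$ for $q\ge2$.

The operator $H_a$ adds a direction preceding all existing directions. It follows that $\Gamma(s)$ has exactly one box, possibly degenerate, for each direction set $J$ of size $q-1$. For $l\notin J$, the $l$th coordinate of that box is the $l$th coordinate of an entry of $s$ whose position depends only on $J$ and $l$. So for uniformly random $s$, the box lies in a uniformly random grid flat $E_J(v)$.

For $T=(T_1,\dots,T_k)\in V^k$, let $Z(T)$ be the union of the flats

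$$
\{\theta\in Q:\theta_l=(T_{\kappa(l)})_l\text{ for }l\in I\},\qquad |I|=m,\quad \kappa:I\to\{1,\dots,k\}. \tag{10}
$$

This set does not depend on the order of $T$. It contains every box of $\Gamma(s)$ whenever $s$ is a nonempty subtuple of $T$.

### Step 2: Weights

Let $\mathcal T$ be the set of $k$-element multisets in $V$. We work with smooth functions of $\zeta\in\mathbb R^{\mathcal T}$. In this step and the next, $\partial_\xi$ denotes differentiation in a direction with $\|\xi\|_\infty\le1$.

For $s\in V^q$ with $q\le k$, define

$$
P_s(\zeta)=2\varepsilon^{\,q-k}\,\mathbb E_{a_1,\dots,a_{k-q}}\exp\big(-\zeta_{(a_1,\dots,a_{k-q},s)}\big).
$$

This function is positive and symmetric in the entries of $s$. Moreover,

$$
\mathbb E_aP_{(a,s)}=\varepsilon P_s\quad(q\le k-1),\qquad |\partial_\xi P_s|\le P_s . \tag{11}
$$

Fix a smooth $\chi:\mathbb R\to[0,1]$ with $\chi(0)=1$, $\chi=0$ on $[1,\infty)$, and $|\chi'|\le2$. For $q\le k-1$, put

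$$
S(a|s)=\sum_{s'\subseteq s}P_{(a,s')},\qquad \pi(a|s)=\chi(S(a|s)),\qquad D_s=\mathbb E_a\pi(a|s).
$$

The sum runs over all $2^q$ subtuples, including the empty one.

Call $s\in V^q$, $q\le k$, *admissible at $\zeta$* if

$$
P_\emptyset\le1\quad\text{and}\quad S(s_i|s_{i+1},\dots,s_q)\le1\ \text{ for all }i .
$$

This is a closed condition on $\zeta$. We need four facts.

**(W1)** Subtuples of admissible tuples are admissible, because deleting entries decreases $S$. If $s$ is admissible and $\pi(a|s)>0$, then $(a,s)$ is admissible.

**(W2)** If $s$ is admissible and $q\le k-1$, then $D_s\ge3/4$. Indeed, grouping subtuples by their first entry gives $\sum_{s'\subseteq s}P_{s'}\le q+1\le k$. Hence $\mathbb E_aS(a|s)\le\varepsilon k=1/8$ by (11). Now use $1-\pi\le2S$.

**(W3)** Let $q\le k-2$, and let $s^v$ be $s$ with $v$ inserted in a fixed position. At every $\zeta$,

$$
\mathbb E_v|\pi(a|s)-\pi(a|s^v)|\le2\varepsilon .
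$$

Indeed, $S(a|s^v)\ge S(a|s)$, so both weights vanish if $S(a|s)\ge1$. Otherwise, symmetry and (11) give $\mathbb E_v[S(a|s^v)-S(a|s)]=\varepsilon S(a|s)\le\varepsilon$.

**(W4)** We have $|\partial_\xi\pi|\le2$, since $|\partial_\xi S|\le S$ and $\chi'(S)=0$ for $S\ge1$.

### Step 3: A smooth filling operator

Give $\mathcal C_q$ the norm $\|z\|=|V|^q\max_s|z_s|$. A chain is *admissible* if it is a linear combination of admissible tuples.

**Lemma A.1.** *For $0\le q\le k-1$, there are linear maps $R(\zeta):\mathcal C_q\to\mathcal C_{q+1}$, smooth in $\zeta$, with $\|\partial_\xi R\|\le64k$. If $z$ is admissible at $\zeta$ and $\partial z=0$, then $Rz$ is admissible at $\zeta$ and $\partial Rz=z$.*

**Proof.** Let $Ks=\mathbb E_a\,\pi(a|s)\,(a,s)$. Then $\|K\|\le1$ and $\|\partial_\xi K\|\le2$.

Put $\mathsf A=\partial K+K\partial$, where the second term is zero on $\mathcal C_0$. This operator commutes with $\partial$. It preserves admissible chains by (W1). By (9), $\mathsf A=D+O$, where $D$ is diagonal with entries $D_s$ and

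$$
Os=\sum_{i=1}^q(-1)^{i-1}\,\mathbb E_a\big[\pi(a|s^{(i)})-\pi(a|s)\big]\,(a,s^{(i)}).
$$

Each coefficient of $Oz$ is a sum of $q$ averages over the omitted entry. Facts (W3) and (W4) therefore give, at every $\zeta$,

$$
\|O\|\le2\varepsilon q\le\tfrac14,\qquad \|\partial_\xi O\|\le4q .
$$

Choose a smooth function $g\ge1/2$ with $|g'|\le1$ and $g(t)=t$ for $t\ge3/4$. Put $\tilde{\mathsf A}=g(D)+O$. This operator is invertible at every $\zeta$, with

$$
\|\tilde{\mathsf A}^{-1}\|\le4,\qquad \|\partial_\xi\tilde{\mathsf A}\|\le2+4q\le4k-2 .
$$

Define $R=K\tilde{\mathsf A}^{-1}$. Then $\|\partial_\xi R\|\le2\cdot4+16(4k-2)\le64k$.

By (W2), $\tilde{\mathsf A}=\mathsf A$ on admissible chains. So $\mathsf A$ is injective on this finite-dimensional invariant space, and hence bijective on it.

For an admissible cycle $z$, the chain $z'=\tilde{\mathsf A}^{-1}z$ is thus admissible and satisfies $\mathsf Az'=z$. If $q\ge1$, then $\partial z'$ is admissible and $\mathsf A\partial z'=\partial z=0$, so $\partial z'=0$. If $q=0$, this holds trivially. Therefore $\partial Rz=\partial Kz'=\mathsf Az'=z$, and $Rz$ is admissible by (W1). ∎

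### Step 4: Descent

**Lemma A.2.** *If $\rho>64k^2\mathcal V^{1/k}$, there is $\theta\in Q$ with*

$$
\mathbb E_T\exp\big(-\ell(\theta,Z(T))/\rho\big)\ge\varepsilon^k/2 . \tag{12}
$$

**Proof.** Define a Lipschitz map $U:Q\to\mathbb R^{\mathcal T}$ by $U_T=\ell(\cdot,Z(T))/\rho$. Suppose that (12) fails everywhere. Then $U(Q)$ lies in the open set $\mathcal U=\{P_\emptyset<1\}$.

Define smooth forms on $\mathbb R^{\mathcal T}$, with values in chains, by

$$
\Omega_0=\emptyset,\qquad \Psi_{q+1}=R\,\Omega_q,\qquad \Omega_{q+1}=d\Psi_{q+1}\qquad(0\le q\le k-1).
$$

Thus $\Omega_q=\sum_s\omega_s\,s$ is a closed $q$-form with values in $\mathcal C_q$, and $\Psi_{q+1}=\sum_s\psi_s\,s$ is a $q$-form with values in $\mathcal C_{q+1}$.

We claim that on $\mathcal U$ the values of $\Omega_q$ are admissible cycles. This is clear for $q=0$. If it holds for $q$, Lemma A.1 shows that on $\mathcal U$ the values of $\Psi_{q+1}$ are admissible and

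$$
\partial\Psi_{q+1}=\Omega_q . \tag{13}
$$

Hence $\psi_s$ vanishes on the open subset of $\mathcal U$ where $s$ is inadmissible, and so does $d\psi_s$. Also $\partial\Omega_{q+1}=d\Omega_q=0$ on $\mathcal U$. This proves the claim.

Let $1\le q\le k$ and $s\in V^q$, and let $\theta$ lie in a box of $\Gamma(s)$. Then $U_T(\theta)=0$ for every $T$ extending $s$. So $P_s(U(\theta))\ge2$, and $s$ is inadmissible at $U(\theta)$. Consequently,

$$
\int_{\Gamma(s)}U^*\psi_s=0 . \tag{14}
$$

Fix $b\in V$, and put

$$
I_q=\sum_{s\in V^q}\int_{\Gamma(b,s)}U^*\omega_s .
$$

Then $I_0=1$. Stokes' theorem, (9), (13) and (14) give

$$
I_{q+1}=\sum_{s\in V^{q+1}}\Big(\int_{\Gamma(s)}U^*\psi_s-\int_{\Gamma(b,\partial s)}U^*\psi_s\Big)=-I_q .
$$

Thus $|I_k|=1$ for every $b$.

We now bound $I_k$. Let $\|\Omega_q\|$ be the supremum of $\|\Omega_q(\xi_1,\dots,\xi_q)\|$ over all $\zeta$ and all $\|\xi_i\|_\infty\le1$. Since $\Omega_{q+1}=dR\wedge\Omega_q$,

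$$
\|\Omega_{q+1}\|\le(q+1)\,64k\,\|\Omega_q\|,\qquad\text{and so}\qquad \|\Omega_k\|\le(64k^2)^k .
$$

At a.e. point of a flat with direction set $J$ of size $k$, Lemma II.1(b) gives $\|\partial_vU\|_\infty\le\|\partial_vY\|/\rho$ for all tangent $v$. Evaluate $U^*\omega_s$ on an orthonormal basis of right singular vectors of the restricted derivative of $Y$. This gives

$$
|U^*\omega_s|\le|V|^{-k}(64k^2/\rho)^k\,\Pi^J\qquad(s\in V^k).
$$

Sum over $s$, average over $b$, and enlarge each box to its flat. By Step 1 and (8),

$$
1\le(64k^2/\rho)^k\,\mathcal V<1 ,
$$

a contradiction. ∎

### Step 5: Conclusion

Let $\gamma=\ln(4\varepsilon^{-k})\le k\ln(32k)$. Since $\binom nk^{1/k}\le en/k$ and $64e<175$, the number $\delta$ in the theorem satisfies

$$
\delta\ge64k^2\gamma\,\mathcal V^{1/k}.
$$

Apply Lemma A.2 with $\rho=(\delta+1/M)/\gamma$, and call the resulting point $\theta_M$.

The terms in (12) with $\ell(\theta_M,Z(T))>\gamma\rho$ contribute at most $e^{-\gamma}=\varepsilon^k/4$. Hence $\ell(\theta_M,Z(T))\le\delta+1/M$ with probability at least $\varepsilon^k/4$.

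There are at most $2^nk^m$ flats in (10). Each is uniformly distributed among the grid flats with its index set $I$. So for some $I=I_M$, the fraction of $z\in\operatorname{pr}_IV$ satisfying

$$
\ell(\theta_M,\{\theta_I=z\})\le\delta+1/M
$$

is at least

$$
\frac{(8k)^{-k}}{4\cdot2^nk^m}\ge(16k)^{-n-1}=c_{n,k}.
$$

Pass to a subsequence $M\to\infty$ along which $I_M=I$ is fixed and $\theta_M\to\theta^\circ$. The function $(\theta',z)\mapsto\ell(\theta',\{\theta_I=z\})$ is Lipschitz, and $\operatorname{pr}_IV$ has one point in each grid cell of side $1/M$. For every $\eta>0$, the closed set

$$
\{z\in[0,1]^I:\ell(\theta^\circ,\{\theta_I=z\})\le\delta+\eta\}
$$

therefore has measure at least $c_{n,k}$. These sets are nested, so the same holds for $\eta=0$. By compactness of the flats and Lemma II.1(a), that set lies in $\operatorname{pr}_IC_\delta(\theta^\circ)$. ∎

## References

[1] P. Stechlinski, S. Eisa, and H. Abdelfattah, "Identifiability and observability of nonsmooth systems via Taylor-like approximations," arXiv:2403.12930, 2024.

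[2] J. D. Stigter and J. Molenaar, "A fast algorithm to assess local structural identifiability," *Automatica*, vol. 58, 2015.

[3] L. G. van Willigenburg, J. D. Stigter, and J. Molenaar, "Extending a sensitivity based algorithm to detect local structural identifiability," *IFAC-PapersOnLine*, vol. 55, 2022.

[4] T. J. Rothenberg, "Identification in parametric models," *Econometrica*, vol. 39, 1971.

[5] R. Hermann and A. J. Krener, "Nonlinear controllability and observability," *IEEE Trans. Automat. Control*, vol. 22, 1977.

[6] A. Raue et al., "Structural and practical identifiability analysis of partially observed dynamical models by exploiting the profile likelihood," *Bioinformatics*, vol. 25, 2009.

[7] F.-G. Wieland et al., "On structural and practical identifiability," *Curr. Opin. Syst. Biol.*, vol. 25, 2021.

[8] M. K. Transtrum, B. B. Machta, and J. P. Sethna, "Why are nonlinear fits to data so challenging?" *Phys. Rev. Lett.*, vol. 104, 2010.

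[9] S. Wang and W. Hao, "Parameter identifiability beyond the Fisher information approximation in data-driven modeling," arXiv:2602.20495, 2026.

[10] R. Kaufman, "A singular map of a cube onto a square," *J. Differential Geom.*, vol. 14, 1979.

[11] P. Goldstein, P. Hajłasz, and P. Pankka, "Topologically nontrivial counterexamples to Sard's theorem," arXiv:1804.07658, 2018.

[12] A. S. Besicovitch, "On two problems of Loewner," *J. London Math. Soc.*, vol. 27, 1952.

[13] W. R. Derrick, "A volume-diameter inequality for $n$-cubes," *J. Analyse Math.*, vol. 22, 1969.

[14] M. Gromov, "Isoperimetry of waists and concentration of maps," *Geom. Funct. Anal.*, vol. 13, 2003.

[15] A. Akopyan, A. Hubard, and R. Karasev, "Lower and upper bounds for the waists of different spaces," arXiv:1612.06926, 2016.

[16] H. Federer, *Geometric Measure Theory*. Springer, 1969.

[17] K. Kinneberg, "Discrete length-volume inequalities and lower volume bounds in metric spaces," arXiv:1410.5692, 2014.

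[18] G. C. David and R. Schul, "Lower bounds on mapping content and quantitative factorization through trees," arXiv:2107.01108, 2021.

[19] R. Karasev, "Covering dimension using toric varieties," arXiv:1307.3437, 2013.

[20] Y. Nesterov, "Lexicographic differentiation of nonsmooth functions," *Math. Program.*, vol. 104, 2005.

[21] K. A. Khan and P. I. Barton, "Generalized derivatives for solutions of parametric ordinary differential equations with non-differentiable right-hand sides," *J. Optim. Theory Appl.*, vol. 163, 2014.

[22] J. Azzam and R. Schul, "Hard Sard: Quantitative implicit function and extension theorems for Lipschitz maps," arXiv:1105.4198, 2011.

[23] P. Hajłasz and S. Zimmerman, "An implicit function theorem for Lipschitz mappings into metric spaces," arXiv:1809.06829, 2018.

[24] Y. Katznelson and K. Stromberg, "Everywhere differentiable, nowhere monotone, functions," *Amer. Math. Monthly*, vol. 81, 1974.

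[25] B. Dacorogna and P. Marcellini, *Implicit Partial Differential Equations*. Birkhäuser, 1999.

[26] M. Gromov, "Singularities, expanders and topology of maps. Part 2: From combinatorics to topology via algebraic isoperimetry," *Geom. Funct. Anal.*, vol. 20, 2010.

[27] R. Bott and L. W. Tu, *Differential Forms in Algebraic Topology*. Springer, 1982.
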